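# Lossless On-Policy Imitation Learning from a Supervisor That Never Acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In imitation learning from a converging supervisor, a fast learner collects all of the data, while a slow supervisor learns from that data and labels it afterwards. The existing analysis assumes that the supervisor improves under this arrangement. We show how to guarantee it, for an arbitrary reinforcement learning algorithm in an arbitrary unknown environment. If the supervisor's policies can be learned online with $d$ mistakes, the learner can produce an *exact* sample of the supervisor's own trajectory distribution in $d+1$ expected episodes, although imitating it to accuracy $\varepsilon$ can take order $1/\varepsilon$ episodes. For stochastic supervisors that a finite class $\Pi$ only covers up to a factor $\kappa$, the cost is $O(\kappa\log|\Pi|)$, independent of the horizon. Whatever the supervisor would achieve in $N$ episodes of its own, it therefore achieves in $O(\kappa N\log|\Pi|)$ episodes of the learner. We prove that this is optimal, and that convergence of the supervisor is neither necessary nor sufficient. For binary actions, the Littlestone dimension determines whether exact sampling can beat random guessing.

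**Keywords:** Imitation Learning, Online Learning, Reinforcement Learning, Perfect Sampling

## 1 Introduction

Many data-efficient reinforcement learning (RL) algorithms are too slow to control a system in real time. A model-based controller such as PETS [2], for example, solves a planning problem at every step. A natural remedy is to let a fast reactive learner act, and to let the slow algorithm train on the learner's episodes and label them offline [1, 3, 4]. Balakrishna et al. [1] formalized this as imitation from a *converging supervisor*. They bounded the imitation regret when the supervisor's labels converge, and observed in experiments that the supervisor's data efficiency is largely retained. As they point out, good task performance requires the further assumption that the supervisor improves on the learner's data. This assumption is delicate. An RL algorithm's guarantee concerns data from its own policies, and the learner may fail exactly where the supervisor wants to explore.

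This paper removes the assumption by changing which episodes the supervisor is shown. Discarding the episodes in which the learner erred is not enough. Suppose the learner errs on a branch of probability $\varepsilon$, and one correction fixes the error. Discarding and retrying then returns that branch with probability $\varepsilon^2$. Alternatively, one can imitate each of the $N$ successive supervisors to accuracy $1/N$, which takes order $N^2\log|\Pi|$ episodes with known methods. We instead answer each error by waiting for a correct episode *of the kind on which the error occurred*. An error of probability $b$ causes a wait of $1/b$ attempts, so its expected cost does not depend on $b$.

The main result is a lossless reduction from RL to imitation with labels given in hindsight (Theorem 5.1). The supervisor's entire run has the same law as if it were in control, and the number of episodes grows by a factor that depends on neither $N$ nor any accuracy parameter. We prove a matching lower bound (Theorem 5.2), which also shows that a supervisor can converge to an optimal policy in the learner's class and still be of no use. Along the way we characterize the cost of exact sampling (Theorem 4.2), and show that any imitation algorithm with a fast rate yields a sampler whose cost is logarithmic in the accuracy (Theorem 4.5).

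## 2 Related Work

DAgger [5] reduces imitation of a fixed supervisor to online learning, and later analyses study its dynamic regret [1, 6]. For a finite class, a fixed supervisor can be imitated from $n$ episodes with squared Hellinger error of order $\log|\Pi|/n$ plus the approximation error, both offline [7, 8] and from learner rollouts [9]. The rate $1/n$ cannot be improved [7]. Noisy supervisors are treated in [10]. These results do not control what a supervisor learns from the learner's data. Dual policy iteration [4] has a policy improvement guarantee for a particular model-based supervisor. The closest black-box reduction that we know is that of Amortila et al. [11], which lifts any RL algorithm to rich observations using hindsight labels of the latent state. There the object to be learned is one fixed decoder, whereas our target may change in every round.

Our samplers accept a cheap proposal and otherwise sample a residual distribution, as in speculative decoding [12]. Speculative methods, including those for agents [13], can discard a wrong step before it takes effect. Here a wrong action cannot be undone, and the residual depends on unknown dynamics. Rejection sampling from a fixed proposal is analyzed in [14]. Recursion is a standard principle of perfect simulation [15], and paying for high accuracy only with small probability is a known device [16, 17]. To bound the depth of our recursion we use mistake bounds [18], multiplicative weights [19] and Bayesian regret bounds [20]. Random counterexamples are known to be exponentially more informative than random examples [21, 22], but our learner has no such oracle and pays for every episode. To our knowledge, the reduction from exact sampling to online learning and the bounds that follow from it are new.

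## 3 Framework and Preliminaries

### 3.1 On-Policy Imitation Learning with Hindsight Labels

Consider a Markov decision process (MDP) with horizon $T$ and unknown dynamics. A trajectory is $\tau=(s_1,a_1,\dots,s_T,a_T,s_{T+1})$. Its prefixes are $z_t=(s_1,a_1,\dots,s_t,a_t)$, with $z_0$ empty. States record the time step and any reward received, and returns lie in $[0,1]$. A policy $\pi$ has trajectory law $p_\pi$ and expected return $J(\pi)$, and $J^*$ is the optimal value. All maps are assumed measurable.

When policies have densities with respect to a common measure on actions, write
$$\pi(z_t)=\prod_{j\le t}\pi(a_j\mid s_j),\qquad \pi(\tau)=\pi(z_T).$$
A *controller* $w$ is a distribution over policies. To run it, draw one policy and follow it for the whole episode. Its trajectory law is $p_w$, and we set $w(z)=\int\pi(z)\,w(d\pi)$. The dynamics cancel in likelihood ratios, so the ratio of $p_\psi$ to $p_w$ on a prefix $z$ is $\psi(z)/w(z)$. We write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$.

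**Definition 3.1. Hindsight labels:** The learner fixes a controller before each episode. Between episodes it may query the supervisor's policy $\psi$ at states it has visited. A deterministic $\psi$ reports $\psi(s)$. A stochastic $\psi$ supplies independent samples from $\psi(\cdot\mid s)$ and evaluates $\psi(a\mid s)$. There is no simulator and no reset to an intermediate state.

### 3.2 Learning Supervisors and Samplers

**Definition 3.2. Supervisor:** A supervisor is any randomized algorithm that chooses a policy $\psi_i$ from trajectories $\tau_1,\dots,\tau_{i-1}$. After $N$ rounds it outputs $\psi_{N+1}$. In its *autonomous run*, $\tau_i$ is drawn from $p_{\psi_i}$.

**Definition 3.3. Sampler:** A sampler runs episodes with hindsight labels from $\psi$, halts almost surely, and either aborts or returns one of its episodes. For every set $E$, it must return an episode in $E$ with probability at most $p_\psi(E)$. Its *error* is the probability of aborting, and its *cost* is the expected number of episodes. It is *perfect* if its error is zero.

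A perfect sampler has output law exactly $p_\psi$. In general, the output law given no abort is within total variation distance equal to the error. We use two measures of how well a class $\Pi$ can follow a supervisor.

**Definition 3.4. Mistake bound:** An online learner maintains a deterministic policy $\pi$, and updates it when given a counterexample $(s,\psi(s))$ with $\pi(s)\ne\psi(s)$. It has mistake bound $d$ for $\Pi$ if, for each $\psi\in\Pi$, it can receive at most $d$ counterexamples.

A finite class admits $d\le\log_2|\Pi|$, and linear policies with $D$ parameters admit $d\le D$. For binary actions, the best $d$ is the Littlestone dimension [18]. This is the largest depth of a complete binary tree, with states at its nodes, in which every root-to-leaf sequence of actions is realized by some member of $\Pi$.

**Definition 3.5. Uncovered mass:** For finite $\Pi$ and $\kappa\ge1$,
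$$\eta_\kappa(\psi)=\min_{\pi\in\Pi}\,p_\psi\big(\psi(\tau)>\kappa\,\pi(\tau)\big).$$

This is the coverage profile [23] of the best member of $\Pi$. It satisfies $\eta_4(\psi)\le4\min_{\pi}H^2(p_\psi,p_\pi)$ by Lemma B.1, and it can be zero even when no member of $\Pi$ is close to $\psi$.

## 4 Sampling Analysis

In this section $\psi$ is fixed. All proofs are in the supplementary material.

### 4.1 Deterministic Supervisors

All calls of the following procedure share one online learner.

**Algorithm 1: SAMPLE.**

1. Let $\pi$ be the online learner's current policy. Run $\pi$ and label the visited states.
2. If every action agrees with its label, return the episode.
3. Otherwise, give the first disagreement to the online learner.
4. Call SAMPLE repeatedly until it returns a trajectory on which the old policy $\pi$ disagrees with some action. Return that trajectory.

**Theorem 4.1.** *If the online learner has mistake bound $d$ for $\Pi$, then for every MDP and every $\psi\in\Pi$, Algorithm 1 is a perfect sampler of cost at most $d+1$.*

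The calls form a critical branching process. Each level of the recursion contains at most one call in expectation, and there are at most $d+1$ levels.

The reliance on online learning is unavoidable. Let $\Pi$ be a class of maps from a countable set $\mathcal X$ to $\{0,1\}$. Consider MDPs whose states consist of an observation in $\mathcal X\cup\{\bot\}$ and a tag. Members of $\Pi$ ignore the tag and play $0$ at $\bot$. Let $C(\Pi,T)$ be the infimum worst-case cost of a sampler that is perfect for all such MDPs of horizon $T$ and all $\psi\in\Pi$.

**Theorem 4.2.** *If $\Pi$ has Littlestone dimension $d\ge1$, then*
$$\tfrac19\min\{d,\,2^{T/2}\}\le C(\Pi,T)\le\min\{d+1,\,2^T\}.$$
*If $d\le T$, then $C(\Pi,T)\ge d/2+1$. If $d=\infty$, then $C(\Pi,T)=2^T$.*

The value $2^T$ is the cost of acting uniformly at random until all actions match their labels. Thus nothing beats random guessing for a class as simple as thresholds on the rationals.

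### 4.2 Stochastic and Misspecified Supervisors

A stochastic supervisor has no single correct action, so we need a substitute for a counterexample. Fix a threshold $K\ge1$ and a controller $w$, and put $\Lambda(z)=\psi(z)/w(z)$.

**Definition 4.1. Witnesses and the test:** A prefix $z$ is a *witness* if $\psi(z)>K\,w(z)$. A prefix or trajectory is *clean* if none of its prefixes, including itself, is a witness. Given $\tau$, a label $g_t\sim\psi(\cdot\mid s_t)$ *raises an alarm* if $(z_{t-1},s_t,g_t)$ is a witness. The trajectory *passes the test of $w$* if it is clean and fresh labels $g_1,\dots,g_T$ raise no alarm. Let $f_w(\tau)$ be the probability of passing, and let $b(w)=1-\int f_w\,dp_\psi$.

The test needs labels but no new episodes.

**Algorithm 2: PROBE$(w)$.** Repeat the following trial until it returns.

1. Run $w$ to obtain $\tau$, and draw labels $g_1,\dots,g_T$.
2. If $\tau$ is clean and there is no alarm, return $\tau$ with probability $\Lambda(\tau)/(2K)$.
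3. If the first alarm is at step $t$ and $z_{t-1}$ is clean, draw another label at $s_t$. Set $\mu=1$ if it also raises an alarm, and $\mu=2$ otherwise. Return the witness $(z_{t-1},s_t,g_t)$ with probability $\mu\Lambda(z_{t-1})/(2K)$.

Each trial nominates at most one candidate, which keeps the horizon out of the cost.

**Lemma 4.1.** *PROBE$(w)$ uses $2K$ episodes in expectation. It returns a trajectory in $E$ with probability $\int_Ef_w\,dp_\psi$, and a witness with probability $b(w)$. For any set $Z$ of prefixes,*
$$\Pr(\text{PROBE returns a witness in }Z)\le2\,p_\psi(\text{some prefix of }\tau\text{ is a witness in }Z).$$

Now fix a depth limit $L$ and a rule for updating the controller after a witness.

**Algorithm 3: SAMPLE$(w,j)$,** first called with $j=1$.

1. Call PROBE$(w)$. If it returns a trajectory, return that trajectory.
2. Otherwise, if $j=L$, abort the whole run. If $j<L$, update $w$ to a controller $w'$.
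3. Call SAMPLE$(w',j+1)$ repeatedly until its output fails the test of $w$. Return that output.

**Lemma 4.2.** *For any update rule, Algorithm 3 is a sampler. A call that reaches step 3 makes at most $1/b(w)$ direct recursive calls in conditional expectation. The expected number of calls at each depth is at most one, and the probes use at most $2KL$ episodes in expectation.*

Three update rules give the following three theorems.

**Theorem 4.3.** *Let $2\le|\Pi|<\infty$ and $\kappa\ge1$. There is a sampler that runs a single member of $\Pi$ in each episode and, for every MDP and every policy $\psi$, satisfies*
$$\text{cost}\le24\,\kappa\lceil\log_2|\Pi|\rceil,\qquad\text{error}\le16\,\eta_\kappa(\psi).$$

There is no estimation term in the error, and neither bound involves the horizon or the numbers of states and actions. Between episodes this sampler enumerates $\Pi$. For linear policies with exploration noise, Bayesian linear regression replaces the enumeration.

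**Theorem 4.4.** *Let $\pi_\theta(\cdot\mid s)=\mathcal N(\Phi(s)\theta,\sigma^2I)$, where $\theta\in\mathbb R^D$ and $\|\Phi(s)\|_{\mathrm{op}}\le G$. For supervisors $\psi=\pi_\theta$ with $\|\theta\|\le\rho$, there is a perfect sampler that runs only policies of this form and has cost at most*
$$4D\big(1+\lceil\log_2(1+TG^2\rho^2/\sigma^2)\rceil\big).$$

Finally, the update can be any existing imitation algorithm.

**Theorem 4.5.** *Suppose that, for each $j\le L$, an imitation algorithm uses $n_j$ episodes with hindsight labels and outputs a controller $w$ with $\mathbb E\,H^2(p_\psi,p_w)\le2^{-j}$. Then there is a sampler with*
$$\text{cost}\le16L+32\sum_{j=1}^L2^{-j}n_j,\qquad\text{error}\le16\cdot2^{-L}.$$

In particular, if imitation to accuracy $\varepsilon$ takes $D/\varepsilon$ episodes, then sampling with error $\varepsilon$ takes $O(D\log(1/\varepsilon))$. For a deterministic supervisor in a class of VC dimension $v$, forward training [24] with any consistent supervised learner gives $n_j=\mathrm{poly}(T,v,j)\,2^j$. The cost is then $\mathrm{poly}(T,v,\log(1/\varepsilon))$, so for such classes the exponential barrier of Theorem 4.2 disappears once a tiny error is allowed.

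## 5 Learning Supervisors in Closed Loop

We now let the supervisor learn. In round $i$, the learner runs a sampler for $\psi_i$ and gives the supervisor only the returned episode. We call this the *closed loop*. The supervisor is not modified and never acts.

**Theorem 5.1.** *Consider any MDP and any supervisor.*

*(a) Suppose all $\psi_i$ lie in a deterministic class with mistake bound $d$. With Algorithm 1, the sequence $(\psi_1,\tau_1,\dots,\tau_N,\psi_{N+1})$ has exactly its autonomous law. The learner uses at most $(d+1)N$ episodes in expectation.*

*(b) Let the $\psi_i$ be arbitrary. With the sampler of Theorem 4.3, the learner uses at most $24\kappa N\lceil\log_2|\Pi|\rceil$ episodes in expectation. Every event $\mathcal E$ concerning the supervisor's run satisfies*
$$\Pr\nolimits_{\mathrm{loop}}(\mathcal E\text{ and no abort})\ge\Pr\nolimits_{\mathrm{auto}}(\mathcal E)-16\sum_{i=1}^N\mathbb E_{\mathrm{auto}}\,\eta_\kappa(\psi_i).$$

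Part (a) also holds for linear Gaussian supervisors, with the cost from Theorem 4.4. No convergence, convexity or continuity assumption is made. The theorem gives guarantees on the learner's actual reward.

**Corollary 5.1.** *In the setting of Theorem 5.1(a) with $d\ge1$, the learner can output a policy $\hat\pi$ of its online learner with*
$$\mathbb EJ(\hat\pi)\ge\mathbb E_{\mathrm{auto}}J(\psi_{N+1})-\varepsilon$$
*after at most $(d+1)N+\lceil d/\varepsilon\rceil$ expected episodes.*

*Further, let $R(N)=\mathbb E_{\mathrm{auto}}\sum_{i\le N}(J^*-J(\psi_i))$. Suppose the supervisor announces each new policy, and let $S(N)$ be the expected number of announcements in $N$ rounds, counting the first. For every integer $B\ge1$, the learner can achieve expected reward regret over $n$ episodes of at most*
$$(B+d)\,R(\lceil n/B\rceil)+d\,S(\lceil n/B\rceil).$$

Any supervisor with regret $O(\sqrt N)$ thus gives a learner with regret $O(n^{2/3})$ for fixed $d$. If the supervisor also switches only $O(\log N)$ times, taking $B=d$ gives $O(\sqrt{dn}+d\log n)$.

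The next theorem shows that the product $\kappa N\log|\Pi|$ is necessary. It applies to every learner with black-box access to the supervisor. The learner may run arbitrary policies, use the rewards, and train copies of the supervisor on arbitrary data, provided that it requests labels only at visited states.

**Theorem 5.2.** *Let $\kappa,d\ge1$ and $N\ge6$ be integers with $\kappa dN\le2^d$. There are a class with $|\Pi|=4^d$ and a family of MDPs and supervisors, with horizon $d+1$ and $J^*\ge1/2$, such that:*

1. *Every supervisor policy has $\eta_\kappa(\psi_i)=0$ and $\eta_1(\psi_i)\le3/N$.*
2. *The supervisor changes policy at most once. After $N$ autonomous episodes it has converged to an optimal policy in $\Pi$ with probability at least $0.95$.*
3. *Every learner that uses at most $\kappa N\log_2|\Pi|/100$ episodes outputs, on some member of the family, a policy of expected value at most $0.3J^*$.*

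For $\kappa=1$, all policies in the construction are deterministic members of $\Pi$, so Theorem 5.1(a) is also optimal up to a constant. For $\kappa=\lfloor2^d/(dN)\rfloor$, the learner needs $\Omega(\sqrt{|\Pi|})$ episodes. This happens although the converged supervisor is optimal and lies in $\Pi$, and the intermediate supervisors have uncovered mass only $3/N$. Some condition on the intermediate supervisors, such as the sum in Theorem 5.1(b), is therefore unavoidable.

## 6 Conclusion

A learner that receives labels only after each episode can give any supervisor that it covers exactly the experience the supervisor would have gathered itself. The worst-case price is a factor $\Theta(\kappa\log|\Pi|)$ in episodes, whether or not the supervisor converges.

The results have three limits. They concern a loop that selects which episodes the supervisor sees, and do not certify the unfiltered loop of [1]. The costs hold in expectation, and a hard cap at $1/\delta$ times the bound adds up to $\delta$ to the failure probability. Stochastic supervisors must also report action likelihoods. It would be interesting to remove this last requirement, and to identify supervisors for which reusing the discarded episodes makes the overhead additive.

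## References

[1] A. Balakrishna, B. Thananjeyan, J. Lee, F. Li, A. Zahed, J. E. Gonzalez, K. Goldberg. On-policy robot imitation learning from a converging supervisor. CoRL, 2019.

[2] K. Chua, R. Calandra, R. McAllister, S. Levine. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. NeurIPS, 2018.

[3] T. Anthony, Z. Tian, D. Barber. Thinking fast and slow with deep learning and tree search. NeurIPS, 2017.

[4] W. Sun, G. Gordon, B. Boots, J. A. Bagnell. Dual policy iteration. NeurIPS, 2018.

[5] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[6] C.-A. Cheng, J. Lee, K. Goldberg, B. Boots. Online learning with continuous variations: Dynamic regret and reductions. AISTATS, 2020.

[7] D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

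[8] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. COLT, 2025.

[9] H. Liu, C.-Y. Wei, J. Zimmert. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844, 2026.

[10] V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

[11] P. Amortila, D. J. Foster, N. Jiang, A. Krishnamurthy, Z. Mhammedi. Reinforcement learning under latent dynamics: Toward statistical and algorithmic modularity. arXiv:2410.17904, 2024.

[12] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[13] Y. Li, Q. Ye, P. K. Choubey, J. Zhang, C.-S. Wu. Speculate with memory: Lossless acceleration for LLM agents. arXiv:2607.12236, 2026.

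[14] A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

[15] M. Huber. The fundamental theorem of perfect simulation. arXiv:1704.03561, 2017.

[16] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[17] A. Göbel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[19] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. Information and Computation, 1994.

[20] S. M. Kakade, A. Y. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.

[21] D. Angluin, T. Dohrn. The power of random counterexamples. ALT, 2017.

[22] G. Głuch, R. Urbanke. Adversarial robustness: What fools you makes you stronger. arXiv:2102.05475, 2021.

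[23] F. Chen et al. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

[24] S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.

# Supplementary Material

## A Deterministic Supervisors

### A.1 Proof of Theorem 4.1

We prove the following by induction on $r$. If a call starts when the online learner can receive at most $r$ more counterexamples, then, conditionally on the past, its output has law $p_\psi$ and its expected cost is at most $r+1$.

Let $\pi$ be the call's policy. Let $U$ be the set of trajectories with $\pi(s_t)\ne\psi(s_t)$ for some $t\le T$. The two policies act identically until their first disagreement, so $p_\pi$ and $p_\psi$ coincide on $U^c$. In particular, $b:=p_\pi(U)=p_\psi(U)$.

If $b=0$, the call returns an exact sample after one episode. This covers $r=0$.

Suppose $b>0$. The call reaches step 4 with probability $b$. Every recursive call then starts with at most $r-1$ counterexamples left. By induction, given all earlier calls, each has output law $p_\psi$ and expected cost at most $r$. The number of recursive calls is therefore geometric with mean $1/b$, and the last output has law $p_\psi(\cdot\mid U)$. The call returns a trajectory in $E$ with probability
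$$p_\psi(E\cap U^c)+b\,p_\psi(E\mid U)=p_\psi(E).$$
Whether a recursive call is made is decided before it starts, so the expected cost is at most $1+b\cdot\frac1b\cdot r=r+1$. ∎

### A.2 Combination Locks

A *lock* is a sequence of states, each with one correct action, described by a bit. A *visit* starts at the first state. A correct action advances to the next state, and a wrong action leads to uninformative states for the rest of the episode. The lock is *opened* when all its actions are played correctly in one visit. A bit counts as *revealed* at the end of the first episode that reaches its state.

**Lemma A.1.** *Suppose an unopened lock has $r$ unrevealed bits. Suppose also that whenever a lock state is reached for the first time, its bit is uniform given everything observed so far. Then, for any strategy and stopping rule,*
$$\mathbb E[\text{number of further visits}]\ge(1+r/2)\Pr(\text{the lock is opened}).$$

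*Proof.* Let $V$ equal $1$ plus half the number of unrevealed bits until the lock is opened, and $0$ afterwards. Consider a visit to the unopened lock that reaches $Y$ new states. The action at each new state is wrong with conditional probability at least $1/2$, and a visit fails at most once. Hence $\mathbb EY/2\le\Pr(\text{the visit fails})$, conditionally on the past.

The visit decreases $V$ by $Y/2+\mathbf 1\{\text{it opens the lock}\}$, which therefore has conditional expectation at most $1$. Finally, $V$ never increases, and its total decrease is $1+r/2$ if the lock is opened. ∎

### A.3 Proof of Theorem 4.2

**Upper bounds.** Theorem 4.1 gives $d+1$. Under uniformly random actions, the law of an episode restricted to the event that all actions match their labels is $2^{-T}p_\psi$. Waiting for this event is a perfect sampler of cost $2^T$.

**The case $d\le T$.** Choose a uniformly random path in a Littlestone tree of depth $d$, and let $\psi\in\Pi$ realize it. Use the nodes of the path as a lock that every episode visits, with tags recording the position and with $\bot$ as the uninformative observation. Each node depends only on earlier bits, so Lemma A.1 applies. A perfect sampler must open the lock, so its average cost is at least $1+d/2$.

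**The case $d>T$.** Suppose a perfect sampler has cost at most $C<\infty$ on all instances. We show that, for all integers $m\ge1$ and $1\le k\le T$ with $mT\le d$,
$$\frac1C\le\frac1{ma}+2^{-k},\qquad\text{where }a=1+\frac{T-k}2.\tag{1}$$

Choose a uniformly random path in a Littlestone tree of depth $mT$, and let $\psi$ realize it. Cut the path into $m$ consecutive locks of length $T$. Each episode independently visits lock $j$ with probability $\varepsilon_j$, and sees only $\bot$ with the remaining probability.

Fix $\gamma>0$ and set $n_0=0$. Choose $\varepsilon_1,n_1,\varepsilon_2,n_2,\dots$ in this order, with increasing integers $n_j$ and $\sum_j\varepsilon_j\le1$, so that
$$\varepsilon_jn_{j-1}^2\le\gamma,\qquad C/n_j\le\gamma\varepsilon_j,\qquad n_j\sum_{i>j}\varepsilon_i\le\gamma\varepsilon_j.\tag{2}$$
Let $M$ be the number of episodes the sampler runs, so $\mathbb EM\le C$.

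Fix $j$. Truncate the run after episode $n_j$, or just before its first visit to a lock $i>j$ if that comes earlier. Earlier locks carry no information about the bits of lock $j$, so Lemma A.1 applies to lock $j$ in the truncated run.

A perfect sampler opens lock $j$ with probability at least $\varepsilon_j$. By Markov's inequality and (2), it does so within the truncated run with probability at least $(1-2\gamma)\varepsilon_j$.

Call the first visit to lock $j$ in the truncated run *lucky* if its first $k$ actions are correct. A first visit occurs with probability at most $\varepsilon_j\mathbb EM$, so a lucky one occurs with probability at most $2^{-k}C\varepsilon_j$. After an unlucky first visit, the lock is unopened and at least $T-k$ bits are unrevealed. By Lemma A.1, the expected number $v_j$ of later visits in the truncated run satisfies
$$v_j\ge a\,(1-2\gamma-2^{-k}C)\,\varepsilon_j.$$

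Among the first $n_{j-1}$ episodes, the number of later visits is at most the number of pairs of visits. Its mean is at most $(\varepsilon_jn_{j-1})^2\le\gamma\varepsilon_j$. Therefore
$$v_j\le\gamma\varepsilon_j+\varepsilon_j\sum_{n_{j-1}<t\le n_j}\Pr(M\ge t).$$
Combine the two bounds, divide by $\varepsilon_j$, and sum over $j$. The ranges of $t$ are disjoint, so
$$C\ge\mathbb EM\ge m\big[a(1-2\gamma-2^{-k}C)-\gamma\big].$$
Letting $\gamma\to0$ proves (1).

If $d=\infty$, take $k=T$ and let $m\to\infty$ to get $C\ge2^T$. Otherwise take $m=\lfloor d/T\rfloor\ge d/(2T)$ and $k=\lceil T/2\rceil$, so that $a\ge T/4$. Then
$$\frac1C\le\frac8d+2^{-T/2}\le\frac9{\min\{d,2^{T/2}\}}.\qquad∎$$

## B Stochastic and Misspecified Supervisors

### B.1 Coverage of Prefixes

**Lemma B.1.** *For any controller $w$ and any $\kappa\ge1$,*
$$p_\psi\big(\exists t:\psi(z_t)>2\kappa\,w(z_t)\big)\le2\,p_\psi\big(\psi(\tau)>\kappa\,w(\tau)\big).$$
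*Moreover, $p_\psi(\psi(\tau)>4w(\tau))\le4H^2(p_\psi,p_w)$.*

*Proof.* Under $p_\psi$, the process $X_t=w(z_t)/\psi(z_t)$ is a nonnegative supermartingale. Condition on the history up to the first time that $X_t<1/(2\kappa)$. By Markov's inequality, $X_T<1/\kappa$ with conditional probability at least $1/2$. This proves the first claim.

For the second, $(\sqrt{dp_\psi}-\sqrt{dp_w})^2\ge dp_\psi/4$ wherever $dp_\psi>4\,dp_w$. ∎

### B.2 Proof of Lemma 4.1

On clean prefixes $\Lambda\le K$, so all probabilities in Algorithm 2 are at most one. Also, a clean prefix with $w(z)=0$ has $\psi(z)=0$. Hence, for any $h(z_{t-1},s_t)\ge0$ that vanishes unless $z_{t-1}$ is clean,
$$\mathbb E_w[\Lambda(z_{t-1})\,h]=\mathbb E_\psi[h],\qquad1\le t\le T+1.\tag{3}$$

Let $c_t=c_t(z_{t-1},s_t)$ be the probability that a label at step $t$ raises an alarm, and set
$$F_t=\mathbf 1\{z_t\text{ is clean}\}\prod_{j\le t}(1-c_j).$$
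Then $F_0=1$ and $F_T=f_w(\tau)$. By (3), one trial returns a trajectory in $E$ with probability
$$\frac1{2K}\int_Ef_w\,dp_\psi.\tag{4}$$

In step 3, $\mu$ has conditional mean $2-c_t$. The label $g_t$ has the same conditional law as the action $a_t$ under $p_\psi$. By (3), one trial returns a witness of length $t$ in $Z$ with probability
$$\frac1{2K}\,\mathbb E_\psi\big[F_{t-1}(2-c_t)\,\mathbf 1\{z_t\text{ is a witness in }Z\}\big].\tag{5}$$

When $Z$ contains all prefixes, the expectation in (5) is $\mathbb E_\psi[F_{t-1}c_t(2-c_t)]$. Under $p_\psi$, the action $a_t$ creates a witness with probability $c_t$, so
$$\mathbb E_\psi[F_t\mid z_{t-1},s_t]=F_{t-1}(1-c_t)^2.$$
The expectation in (5) thus equals $\mathbb E_\psi[F_{t-1}-F_t]$, and these terms sum over $t$ to $b(w)$.

Together with (4), this shows that each trial returns with probability exactly $1/(2K)$. The expected number of trials is therefore $2K$, and the output law is $2K$ times that given by (4) and (5). The last claim follows because $2-c_t\le2$ and the events $\{z_{t-1}\text{ is clean and }z_t\text{ is a witness}\}$ are disjoint in $t$. ∎

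### B.3 Proof of Lemma 4.2

Write $p=p_\psi$. We show by downward induction on $j$ that a call at depth $j$ halts almost surely and that, given the past, its output measure is at most $p$. At depth $L$ this measure is $f_wp$, by Lemma 4.1.

Let $j<L$, and write $f=f_w$ and $b=b(w)$. If $b=0$, the call returns in step 1 with law $p$. Otherwise, condition on reaching step 3 and on $w'$. The recursive calls are independent and share an output measure $\nu\le p$. The loop continues only if a call returns a trajectory that passes the test. This has probability
$$q=\int f\,d\nu\le\int f\,dp=1-b.$$
The expected number of recursive calls is thus $1/(1-q)\le1/b$. The output measure of the loop is
$$\frac{(1-f)\,\nu}{1-q}\le\frac{(1-f)\,p}{b}.$$
Step 3 is reached with probability $b$, so the output measure of the call is at most $fp+(1-f)p=p$.

Each call therefore has at most $b\cdot(1/b)=1$ child in conditional expectation. It follows that each depth has at most one call in expectation. Each call makes one probe, which costs $2K$ episodes in conditional expectation. ∎

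### B.4 Proof of Theorem 4.3

Take $K=6\kappa$ and $L=2\lceil\log_2|\Pi|\rceil$. Say that $\pi$ *explains* a prefix $z$ if $\psi(z)\le2\kappa\,\pi(z)$.

The first call gives every $\pi\in\Pi$ weight one. The update after a witness $z$ multiplies by $4$ the weight of each policy that explains $z$. The controller of a call is its normalized weight vector. By Lemma 4.2, the cost is at most $2KL=24\kappa\lceil\log_2|\Pi|\rceil$.

If $z$ is a witness for $w$, the policies that explain it have total $w$-mass at most $2\kappa\,w(z)/\psi(z)<1/3$. Each update therefore at most doubles the total weight.

Let $\pi^*$ attain $\eta=\eta_\kappa(\psi)$. When the run aborts, there is a nested chain of $L$ calls, each of which has found a witness. Suppose $\pi^*$ explains $k$ of these witnesses. After all $L$ corresponding updates, its weight is $4^k$ and the total weight is at most $|\Pi|\,2^L$. Hence
$$k\le\tfrac12(\log_2|\Pi|+L)\le\tfrac34L.$$
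So an abort requires at least $L/4$ witnesses that $\pi^*$ does not explain.

By Lemmas 4.1 and B.1, any probe, whatever its controller, returns such a witness with conditional probability at most
$$2\,p_\psi\big(\exists t:\psi(z_t)>2\kappa\,\pi^*(z_t)\big)\le4\eta.$$
There are at most $L$ probes in expectation, so the expected number of such witnesses in the whole run is at most $4\eta L$. By Markov's inequality, the run aborts with probability at most $4\eta L/(L/4)=16\eta$. ∎

### B.5 Proof of Theorem 4.4

Put $x=TG^2\rho^2/\sigma^2$ and $u=1+\lceil\log_2(1+x)\rceil$. Take $K=2$ and $L=Du$. The first controller $w$ is the prior $\mathcal N(0,\lambda I)$ on parameters, with $\lambda=\rho^2/D$. The update is Bayes' rule with the likelihood of the witness. By Lemma 4.2 the cost is at most $4L$, so it remains to rule out an abort.

An abort gives a nested chain of witnesses $z^1,\dots,z^L$. Multiplying their defining inequalities and telescoping the posterior normalizers gives
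$$Q:=\frac{\prod_j\pi_\theta(z^j)}{\int\prod_j\pi_{\theta'}(z^j)\,w(d\theta')}>2^L.$$

We bound $Q$ by the standard Gaussian calculation (see [20]). The function $\ell(\theta')=-\ln\prod_j\pi_{\theta'}(z^j)$ is quadratic. Its Hessian $A$ is a sum of at most $LT$ matrices $\Phi(s)^\top\Phi(s)/\sigma^2$, so $\lambda\|A\|\le ux$. The denominator of $Q$ equals
$$\det(I+\lambda A)^{-1/2}\exp\Big(-\min_{\theta'}\Big[\ell(\theta')+\frac{\|\theta'\|^2}{2\lambda}\Big]\Big)\ge(1+ux)^{-D/2}\,e^{-\ell(\theta)-D/2}.$$
Since $\log_2u\le u-1$ and $\log_2(1+x)\le u-1$,
$$\log_2Q\le\frac D2\big(\log_2e+\log_2u+\log_2(1+x)\big)\le Du=L.$$
This is a contradiction. ∎

### B.6 Proof of Theorem 4.5

Take $K=8$. Obtain the first controller by running the imitation algorithm with budget $n_1$. After a witness at depth $j<L$, obtain $w'$ from a fresh run with budget $n_{j+1}$. By Lemmas 4.1 and B.1, every controller satisfies
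$$b(w)\le2\,p_\psi\big(\exists t:\psi(z_t)>8w(z_t)\big)\le16\,H^2(p_\psi,p_w).$$

We claim that the expected number of witnesses at depth $j$ is at most $16\cdot2^{-j}$. For $j=1$ this is immediate. For $j>1$, consider a call at depth $j-1$ with controller $w$. It reaches step 3 with probability $b(w)$. Given $w'$, it then has at most $1/b(w)$ children in expectation, each of which finds a witness with probability $b(w')$. Its children thus find at most $\mathbb E\,b(w')\le16\cdot2^{-j}$ witnesses in expectation. There is at most one call at depth $j-1$ in expectation, which proves the claim.

Taking $j=L$ bounds the error. The probes cost at most $16L$, and training costs at most
$$n_1+\sum_{j=1}^{L-1}16\cdot2^{-j}n_{j+1}\le32\sum_{j=1}^L2^{-j}n_j.\qquad∎$$

## C Learning Supervisors in Closed Loop

### C.1 Proof of Theorem 5.1

Condition on the supervisor's internal randomness, and start a fresh sampler in each round.

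In case (a), Theorem 4.1 shows that $\tau_i$ has conditional law $p_{\psi_i}$ given the past. This is the rule that defines the autonomous run. Each round has conditional expected cost at most $d+1$.

In case (b), the cost follows in the same way from Theorem 4.3. The conditional output measure in round $i$ is at most $p_{\psi_i}$. By induction on $i$, the law of $(\tau_1,\dots,\tau_i)$, restricted to runs with no abort so far, is at most the autonomous law. The probability that the first abort occurs in round $i$ is therefore at most $16\,\mathbb E_{\mathrm{auto}}\eta_\kappa(\psi_i)$.

After $N$ rounds, the autonomous law minus the restricted law is a nonnegative measure whose total mass is the abort probability. Evaluating it on $\mathcal E$ and averaging over the internal randomness proves the claim. ∎

### C.2 Proof of Corollary 5.1

As in Section A.1, the laws $p_\pi$ and $p_\psi$ coincide on trajectories with no disagreement. Hence
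$$J(\psi)-J(\pi)\le p_\pi(\text{the episode contains a disagreement}).\tag{6}$$

For the first claim, run a fresh online learner against $\psi_{N+1}$ for $\lceil d/\varepsilon\rceil$ episodes, giving it a counterexample whenever one occurs. At most $d$ of these episodes contain a disagreement. By (6), the policy used in a uniformly chosen episode loses at most $\varepsilon$ in expectation.

For the second claim, reset the online learner only at announcements. The induction in Section A.1 applies from any state of the online learner, so the supervisor's run still has its autonomous law. Extend each round to at least $B$ episodes by running the current policy. These extra episodes supply counterexamples but are not shown to the supervisor.

Given the past, a round has expected length at most $(B-1)+(d+1)=B+d$. The first $n$ episodes lie within the first $N=\lceil n/B\rceil$ rounds. By (6), an episode in round $i$ has regret at most $J^*-J(\psi_i)$ plus its probability of a disagreement. In expectation, the first terms sum to at most $(B+d)R(N)$. The second terms sum to the expected number of counterexamples, which is at most $d\,S(N)$. ∎

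### C.3 Proof of Theorem 5.2

**The MDPs.** The actions are $\{1,\dots,2^d\}$. Fix a finite set $\mathcal Y$ with $|\mathcal Y|\ge\kappa^2dN$. An instance consists of a function $\varphi:\mathcal Y\to\{1,\dots,\kappa\}$, a password $\beta\in\{1,2\}^d$, and a secret action $u$.

With probability $1-3/N$, an episode starts at a *choice* state. There, action $u$ earns reward $1$ and all other actions earn $0$, and the remaining states carry no further information.

With probability $3/N$, the episode starts at a *gate* state $y$ drawn uniformly from $\mathcal Y$. Action $\varphi(y)$ leads to a lock of length $d$ with password $\beta$, and all other actions lead to uninformative states. Opening the lock leads to a final state that displays $u$. This branch earns no reward, so $J^*=1-3/N\ge1/2$.

**The class and the supervisor.** The policy $\pi_{\beta,u}$ plays uniformly in $\{1,\dots,\kappa\}$ at gates, follows $\beta$ in the lock, plays $u$ at the choice state, and plays $1$ elsewhere. These $4^d$ policies form $\Pi$.

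The supervisor initially acts as $\pi_{\beta,1}$, except that it plays $\varphi(y)$ at gates. When its data first display an action $u'$, it switches permanently to $\pi_{\beta,u'}$.

The initial policy has likelihood ratio $\kappa$ against $\pi_{\beta,1}$ on the gate branch, and ratio $1$ on the choice branch. This proves item 1. In the autonomous run, the supervisor sees $u$ within $N$ episodes with probability $1-(1-3/N)^N\ge1-e^{-3}>0.95$. This proves item 2.

**The lower bound.** Draw $\varphi$, $\beta$ and $u$ independently and uniformly. Let the learner use at most $n\le\kappa dN/50=\kappa N\log_2|\Pi|/100$ episodes. Whatever data the supervisor is given, its labels reveal $\varphi$ and $\beta$ only at visited states, and they depend on $u$ only through those data.

At a gate that it has not visited before, the learner passes with probability at most $1/\kappa$. Given the past, an episode therefore visits the lock with probability at most
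$$\frac3N\Big(\frac1\kappa+\frac n{|\mathcal Y|}\Big)\le\frac6{\kappa N}.$$
The expected number of visits is at most $6d/50$. By Lemma A.1, the lock is opened with probability at most $(6d/50)/(1+d/2)<0.24$.

Let $\hat u$ be an action drawn from the learner's output policy at the choice state. Couple the run with one in which the choice state always pays $0$ and the display is blank. The two runs agree until the lock is opened or $u$ is played at the choice state. In the modified run, the at most $n$ choices and the final guess are independent of $u$. The assumption $\kappa dN\le2^d$ gives $n\le2^d/50$ and $d\ge5$. Therefore
$$\Pr(\hat u=u)\le0.24+\frac{n+1}{2^d}\le0.24+\frac1{50}+\frac1{32}<0.3.$$
Averaged over instances, the output policy has expected value $J^*\Pr(\hat u=u)$. Some instance is no better than the average, which proves item 3. ∎
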